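# A short proof of a corrected comparison theorem for the preconditioned new modulus-based matrix splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The comparison theorem of Yu, Yuan and Zhang for linear complementarity problems with an $H_+$-matrix states that their preconditioner does not increase the spectral radius of an error-bounding matrix. As printed, the theorem fails for a symmetric positive definite matrix of order two. We prove it for every $H_+$-matrix after replacing the preconditioner entries $|a_{ik}|/a_{kk}$ by $-a_{ik}/a_{kk}$. This includes the printed theorem whenever the selected columns are nonpositive off the diagonal, and in particular for all $M$-matrices. The proof consists of one entrywise inequality, obtained from $(1+t)^2\geqslant4t$, and the Neumann series. It needs no eigenvectors, irreducibility or perturbation argument.

**Keywords:** linear complementarity problem; $H_+$-matrix; preconditioner; modulus-based method; comparison theorem

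## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z\in\mathbb R^n$ with

$$z\geqslant0,\qquad v:=Az+q\geqslant0,\qquad z^\top v=0. \tag{1.1}$$

It has exactly one solution when $A$ is an $H_+$-matrix. Bai [1] introduced modulus-based matrix splitting iterations for this problem. Wu and Li [2] later gave the following variant, called the new modulus-based matrix splitting (NMMS) method.

**Method 1.1 (NMMS method).** *Choose a splitting $A=M-N$ and a positive diagonal matrix $\Omega$ with $\Omega+M$ nonsingular. Starting from $z^0$, iterate*

$$(\Omega+M)z^{k+1}=Nz^k+|(\Omega-A)z^k-q|-q.$$

Write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. For the Gauss–Seidel choice $\Omega=D$, $M=D-L$, the error is bounded componentwise by powers of a nonnegative matrix whose spectral radius is

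$$r(A):=\rho\big((2D-|L|)^{-1}(|L|+2|U|)\big). \tag{1.2}$$

Preconditioners have been used to reduce such radii. Let $K\subseteq\{k:q_k<0\}$. For $M$-matrices, Dai et al. [3] used the matrix $\tilde P$ below. Yu, Yuan and Zhang [4] based their preconditioned NMMS (PNMMS) method for $H_+$-matrices on $\hat P$. Both matrices have unit diagonal, and their other entries vanish except for

$$\tilde p_{ik}=-\frac{a_{ik}}{a_{kk}},\qquad \hat p_{ik}=\frac{|a_{ik}|}{a_{kk}}\qquad(k\in K,\ i\ne k). \tag{1.3}$$

The main comparison result of [4], Theorem 5.1 there, asserts that

$$r(\hat PA)\leqslant r(A)<1\quad\text{whenever $A$ and $\hat PA$ are $H_+$-matrices.} \tag{1.4}$$

**Statement (1.4) is false** (Example 6.1), so it cannot be proved at its printed strength. We prove the following instead.

- For every $H_+$-matrix $A$, the matrix $\tilde PA$ is an $H_+$-matrix and $r(\tilde PA)\leqslant r(A)<1$.
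- Statement (1.4) holds as printed if $a_{ik}\leqslant0$ for all $k\in K$ and $i\neq k$. This covers all $M$-matrices, including all the test matrices of [4].

The closest earlier work concerns linear systems, where elimination preconditioners go back to Milaszewicz [5]. The matrix in (1.2) is the accelerated overrelaxation (AOR) iteration matrix of the comparison matrix of $A$, with parameters $(\gamma,\omega)=(\frac12,1)$. The $M$-matrix case of our inequality therefore follows from a theorem of Wang and Song [6]; see also Song [7, Theorems 3.1 and 3.2]. Those results allow a wider range of $\gamma$ and more general nonnegative preconditioners. For convergence of preconditioned AOR methods with $H$-matrices, see [8].

The proof in [7] splits the matrix products into triangular parts and derives an eigenvector identity. It then shows that the Perron vector is positive in the irreducible case, and reaches reducible matrices by perturbation and continuity. The argument in [4] also uses Perron vectors and perturbation, together with a comparison theorem for weak regular splittings and an auxiliary lemma that is false even for $M$-matrices (Example 6.2). Our proof uses none of these steps. Passing from $F^{-1}G$ to $tF-G$ is a classical device (see [9] and [7, Lemma 2.8]). What we add is the inequality of Lemma 5.1, which handles all signs and all reducible matrices at once.

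Section 2 contains the one preliminary lemma. Sections 3 and 4 describe the iteration and explain what $r(PA)$ measures. The comparison theorem is proved in Section 5, independently of Section 4. Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Preliminaries

Inequalities and absolute values are taken entrywise, and $e=(1,\dots,1)^\top$. For a square matrix $X$, write $X=D_X-L_X-U_X$ as above. Its comparison matrix is $\langle X\rangle=|D_X|-|L_X|-|U_X|$.

An *$M$-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. We call $X$ an *$H$-matrix* if $\langle X\rangle$ is an $M$-matrix, and an *$H_+$-matrix* if in addition its diagonal is positive.

The following criterion is standard [10]. We include the proof.

**Lemma 2.1.** *Let $F^{-1}\geqslant0$, $G\geqslant0$ and $t>0$. The following are equivalent:*

*(a) $\rho(F^{-1}G)<t$;*

*(b) $tF-G$ has a nonnegative inverse;*

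*(c) $(tF-G)x>0$ for some $x>0$.*

*Proof.* Put $T=F^{-1}G\geqslant0$. A nonsingular nonnegative matrix has no zero row, so it maps positive vectors to positive vectors.

If (a) holds, then $(tF-G)^{-1}=\sum_{j\geqslant0}t^{-j-1}T^jF^{-1}\geqslant0$. If (b) holds, then $x=(tF-G)^{-1}e$ satisfies (c). If (c) holds, multiplying by $F^{-1}$ gives $Tx<tx$, so $\rho(T)\leqslant\|\operatorname{diag}(x)^{-1}T\operatorname{diag}(x)\|_\infty<t$. $\square$

For $X$ with positive diagonal, put

$$F_X=2D_X-|L_X|,\qquad G_X=|L_X|+2|U_X|,$$

so that $r(X)=\rho(F_X^{-1}G_X)$. Forward substitution shows that $F_X^{-1}\geqslant0$. Since $F_X-G_X=2\langle X\rangle$, Lemma 2.1 with $t=1$ gives

$$X\text{ is an $H_+$-matrix}\iff r(X)<1. \tag{2.1}$$

## 3. The PNMMS method

Let $A$ have positive diagonal. We use the preconditioners

$$P=I+S,\qquad s_{ii}=0,\qquad s_{ij}=-\theta_{ij}\frac{a_{ij}}{a_{jj}},\quad 0\leqslant\theta_{ij}\leqslant1\quad(i\ne j). \tag{3.1}$$

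For $M$-matrices with unit diagonal, this family was studied in [6]. Taking $\theta_{ij}=1$ for $j\in K$ and $\theta_{ij}=0$ otherwise gives $\tilde P$. Write $PA=\bar D-\bar L-\bar U$.

**Method 3.1 (PNMMS method with a diagonal parameter).** *Choose a splitting $PA=\bar M-\bar N$ and a positive diagonal matrix $\bar\Omega$ with $\bar\Omega+\bar M$ nonsingular. Starting from $z^0$, iterate*

$$(\bar\Omega+\bar M)z^{k+1}=\bar Nz^k+|(\bar\Omega-PA)z^k-Pq|-Pq. \tag{3.2}$$

**Remark 3.1.** This is Method 1.1 applied to the data $(PA,Pq)$. The iteration printed in [4] has the generally nondiagonal matrix $\hat P\Omega$ in place of $\bar\Omega$, and then the solution of (1.1) need not be a fixed point (Example 6.2). The matrices compared in [4, Theorem 5.1] are those belonging to the diagonal choice $\bar\Omega=\bar D$.

## 4. Convergence analysis

The next estimate is the usual one for NMMS iterations [2, 4]. We add a hypothesis ensuring that preconditioning preserves the solution.

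**Theorem 4.1.** *Let $A$ be an $H_+$-matrix, let $z^*$ solve (1.1), and put $v^*=Az^*+q$. Let $P=I+S$ be as in (3.1). Suppose that $Sv^*=0$ and that $\bar\Omega+\bar M$ is an $H$-matrix. Then the iterates (3.2) satisfy*

$$|z^{k+1}-z^*|\leqslant T|z^k-z^*|,\qquad T=\langle\bar\Omega+\bar M\rangle^{-1}\big(|\bar N|+|\bar\Omega-PA|\big).$$

*In particular, they converge to $z^*$ if $\rho(T)<1$. The hypothesis $Sv^*=0$ holds if, for every nonzero column $i$ of $S$, we have $q_i<0$ and $a_{ij}\leqslant0$ for all $j\ne i$.*

*Proof.* We have $PAz^*+Pq=Pv^*=v^*$. As $\bar\Omega$ is a positive diagonal matrix, complementarity gives $\bar\Omega z^*+v^*=|\bar\Omega z^*-v^*|$. Thus $z^*$ is a fixed point of (3.2). Put $Y=\bar\Omega+\bar M$ and $y^k=z^k-z^*$. Subtraction and the triangle inequality give

$$\langle Y\rangle|y^{k+1}|\leqslant|Yy^{k+1}|\leqslant\big(|\bar N|+|\bar\Omega-PA|\big)|y^k|.$$

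Multiplying by $\langle Y\rangle^{-1}\geqslant0$ proves the estimate.

For an index $i$ as in the last assertion, $0\leqslant v_i^*\leqslant a_{ii}z_i^*+q_i$. Hence $z_i^*>0$, and so $v_i^*=0$. $\square$

For the Gauss–Seidel choice $\bar\Omega=\bar D$, $\bar M=\bar D-\bar L$, we get $T=F_{PA}^{-1}G_{PA}$. Thus, when $Sv^*=0$, the number $r(PA)$ is an upper bound for the asymptotic convergence factor.

## 5. A comparison theorem between PNMMS and NMMS

**Lemma 5.1.** *Let $A$ have positive diagonal and let $P=I+S$ be as in (3.1). For $0<s\leqslant1$ and $0\leqslant\tau\leqslant s^2$, define*

$$W(X)=\tau D_X-s|L_X|-|U_X|.$$

*Then*

$$W(PA)\geqslant\big(I+s^{-1}|S|\big)\,W(A). \tag{5.1}$$

*Proof.* Put $B=D-A$, so that $PA=(A+SD)-SB$. Adding $SD$ to $A$ leaves the diagonal unchanged and lowers the modulus of each off-diagonal entry by $\theta_{ij}|a_{ij}|=(|S|D)_{ij}$. The off-diagonal weights in $W$ are at least $s$, so

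$$W(A+SD)\geqslant W(A)+s|S|D.$$

All weights lie in $[0,1]$, so the triangle inequality gives $W(X-Y)\geqslant W(X)-|Y|$ for all $X,Y$. Therefore

$$W(PA)\geqslant W(A)+|S|\,(sD-|B|).$$

Finally, $\tau\leqslant s^2$ and $s\leqslant1$ give $W(A)\leqslant s^2D-s|B|$. That is, $sD-|B|\geqslant s^{-1}W(A)$, and (5.1) follows. $\square$

**Theorem 5.1.** *Let $A$ be an $H_+$-matrix and let $P$ be as in (3.1), for example $P=\tilde P$. Then $PA$ is an $H_+$-matrix and*

$$r(PA)\leqslant r(A)<1.$$

*Proof.* By (2.1), $r(A)<1$. Fix $t$ with $r(A)<t\leqslant1$, and take $\tau=t$ and $s=(1+t)/2$. Then $s^2-\tau=(1-t)^2/4\geqslant0$, and

$$tF_X-G_X=2W(X).$$

Lemma 2.1 gives $x>0$ with $W(A)x>0$. By (5.1), $W(PA)x>0$.

The off-diagonal entries of $W(PA)$ are nonpositive, so this forces $PA$ to have positive diagonal. Lemma 2.1 now gives $r(PA)<t$. Since $t\in(r(A),1]$ was arbitrary, $r(PA)\leqslant r(A)$. By (2.1), $PA$ is an $H_+$-matrix. $\square$

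We now return to the preconditioner printed in [4].

**Corollary 5.1.** *Let $A$ be an $H_+$-matrix. Then $\hat PA$ is an $H_+$-matrix and $r(\hat PA)\leqslant r(A)<1$ in each of the following cases:*

*(i) $a_{ik}\leqslant0$ for all $k\in K$ and $i\ne k$;*

*(ii) $\hat PA$ has positive diagonal and $\langle\hat PA\rangle=\hat P\langle A\rangle$.*

*Proof.* In case (i), $\hat P=\tilde P$. In case (ii), note that $\hat P$ has the form (3.1) for the matrix $\langle A\rangle$, and that $r(X)$ depends only on $\langle X\rangle$. Hence $r(\hat PA)=r(\hat P\langle A\rangle)\leqslant r(\langle A\rangle)=r(A)<1$, and (2.1) applies. $\square$

The identity in (ii) is the relation $\bar E=PE$ used without justification in the proof of [4, Theorem 5.1]. So the corollary covers every case in which that step is valid.

**Remark 5.1.** If $A$ is an $M$-matrix and $P=\hat P$, then $Sv^*=0$ by the last part of Theorem 4.1. The Gauss–Seidel form of Method 3.1 then converges from every starting vector, with factor at most $r(\hat PA)\leqslant r(A)$. For a general $H_+$-matrix, Theorem 5.1 needs no assumption on $q$, but its application to the LCP through Theorem 4.1 does need $Sv^*=0$.

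The same proof treats the relaxation variants. Let $\alpha>0$ and $0\leqslant\beta\leqslant\alpha$. For $\bar\Omega=\bar D/\alpha$ and $\bar M=(\bar D-\beta\bar L)/\alpha$, the matrix $T$ of Theorem 4.1 has spectral radius $r_{\alpha,\beta}(PA)$, where

$$r_{\alpha,\beta}(X)=\rho\Big((2D_X-\beta|L_X|)^{-1}\big(2|1-\alpha|D_X+(2\alpha-\beta)|L_X|+2\alpha|U_X|\big)\Big).$$

**Corollary 5.2.** *Let $A$ and $P$ be as in Theorem 5.1, and let $\alpha>0$ and $0\leqslant\beta\leqslant\alpha$. If $r_{\alpha,\beta}(A)<1$, then $r_{\alpha,\beta}(PA)\leqslant r_{\alpha,\beta}(A)$.*

*Proof.* Fix $t$ with $r_{\alpha,\beta}(A)<t\leqslant1$. The matrix $tF-G$ of Lemma 2.1 is now $2\alpha W(X)$, with

$$\tau=\frac{t-|1-\alpha|}{\alpha},\qquad s=1-\frac{\beta(1-t)}{2\alpha}\in[\tfrac12,1].$$

Lemma 2.1 gives $x>0$ with $W(A)x>0$, which forces $\tau>0$. Also,

$$\alpha(1-\tau)=\alpha-t+|1-\alpha|\geqslant\max\{1,\alpha\}(1-t)\geqslant\beta(1-t).$$

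Hence $\tau\leqslant2s-1\leqslant s^2$. By (5.1), $W(PA)x>0$, so $r_{\alpha,\beta}(PA)<t$ by Lemma 2.1. Let $t$ decrease to $r_{\alpha,\beta}(A)$. $\square$

## 6. Numerical examples

Both examples are exact and use the symmetric positive definite $H_+$-matrix and the data

$$A=\begin{pmatrix}1&a\\a&1\end{pmatrix},\quad 0<|a|<1,\qquad q=\begin{pmatrix}-1\\1\end{pmatrix},\qquad K=\{1\},\qquad \hat P=\begin{pmatrix}1&0\\|a|&1\end{pmatrix}.$$

For a $2\times2$ matrix $X$ with positive diagonal, put $c(X)=|x_{12}x_{21}|/(x_{11}x_{22})$. The equation $\det(tF_X-G_X)=0$ reads $2t^2=c(1+t)$. Therefore

$$r(X)=\tfrac14\big(c+\sqrt{c^2+8c}\,\big),$$

which increases strictly with $c$ and is less than $1$ exactly when $c<1$.

**Example 6.1 (failure of (1.4)).** Let $0<a<1$. Then

$$\hat PA=\begin{pmatrix}1&a\\2a&1+a^2\end{pmatrix},\qquad c(A)=a^2<\frac{2a^2}{1+a^2}=c(\hat PA)<1.$$

Thus $\hat PA$ is an $H_+$-matrix, but $r(\hat PA)>r(A)$. For $a=\frac12$,

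$$r(A)=\frac{1+\sqrt{33}}{16}\approx0.4215,\qquad r(\hat PA)=\frac{1+\sqrt{21}}{10}\approx0.5583.$$

The matrix $\hat P$ doubles the entry that $\tilde P$ eliminates; here $r(\tilde PA)=0$. Adjoining an identity block to $A$ and ones to $q$ gives a counterexample of every order $n\geqslant2$.

**Example 6.2 (the parameter $\hat P\Omega$).** Let $a=-\frac14$. Then $A$ is an $M$-matrix, $z^*=(1,0)^\top$, $v^*=(0,\frac34)^\top$, and

$$\hat PA=\begin{pmatrix}1&-\frac14\\0&\frac{15}{16}\end{pmatrix}.$$

Here $\bar L=0\ne L$. This contradicts the inequality $|L|\leqslant|\bar L|$ of [4, Lemma 5.1], so the argument in [4] does not establish the $M$-matrix case either.

Now take $\Omega=I$ and the Gauss–Seidel splitting of $\hat PA$, and put $\hat P\Omega$ in place of $\bar\Omega$ in (3.2), as in [4]. A fixed point $z$ must satisfy $\min\{\hat Pz,\hat P(Az+q)\}=0$. At $z^*$ this minimum is $(0,\frac14)^\top$. The iteration map is continuous, so no sequence of iterates converges to $z^*$.

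Nevertheless, the hypotheses of the convergence results [4, Theorems 4.1–4.3] hold. Both $\hat PA$ and $\hat P\Omega+\bar M$ are $H_+$-matrices, and the remaining conditions are checked as follows.

- For Theorem 4.1 there, the matrix
$$\langle\hat P\Omega+\bar M\rangle-|\bar N|-|\hat P||\Omega-A|=\begin{pmatrix}2&-\frac12\\-\frac12&\frac{15}8\end{pmatrix}$$
has positive row sums, so the spectral condition holds by Lemma 2.1.
- For Theorem 4.2, condition (4.4) there reads $e\leqslant e<(3,\frac{15}4)^\top$.
- For Theorem 4.3, case (2) applies with $\alpha=\beta=1$ and $\rho=1/\sqrt{15}$.

Those three theorems therefore also fail as printed. Method 3.1 with $\bar\Omega=\bar D$ converges on this example by Remark 5.1.

## 7. Conclusions

The comparison theorem of [4] is false for general $H_+$-matrices with the printed preconditioner. It holds as printed when the selected columns are nonpositive off the diagonal, and it holds for all $H_+$-matrices once the preconditioner keeps the signs of the entries. Both statements follow from the single inequality (5.1). As in [4], the quantities compared are spectral radii of error-bounding matrices, and we make no claim about iteration counts on individual problems.
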